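\documentclass[11pt]{amsart}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theo}{Theorem}
\newtheorem{lemm}[theo]{Lemma}
\theoremstyle{definition}
\newtheorem{defi}[theo]{Definition}
\newtheorem{rema}[theo]{Remark}
\newtheorem{exam}[theo]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\bdry}{bdry}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\skel}{skel}
\DeclareMathOperator{\rad}{rad}

\title[Persistence of Global Error Bounds]{Persistence of Global Error Bounds for Convex Inequality Constraint Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We call a global error bound persistent if it survives every sufficiently small Lipschitz perturbation that preserves the convexity of the constraints and their values at a reference solution. The constant may depend on the perturbation, whereas the usual notion of stability asks for a single constant. For semi-infinite systems of real-valued convex inequalities in $\R^m$, we prove that the two notions coincide unless the recession cone of the solution set is a ray or a line. We determine the exact radius of persistence in two settings. The first consists of all finite convex systems, perturbed by adding convex functions. The second allows all the perturbations above, for semi-infinite systems that stay within a bounded distance of a continuous family of recession functions. It includes linear, second-order cone and matrix inequalities, and in it persistence is characterized by directional derivatives at infinity. For a strictly feasible linear system with an unbounded solution set, Hoffman's bound is stable exactly when no $m$ normals are positively dependent, and persistent exactly when no $m-1$ are. Deciding persistence for finite rational linear systems is coNP-complete. We also answer a question of Wei, Th\'era and Yao on the stability of global error bounds.
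\end{abstract}

\maketitle

\section{Introduction}

The purpose of this paper is to determine how far a convex inequality system in $\R^m$ can be perturbed before it ceases to have a global error bound. The subject begins with Hoffman's theorem \cite{H}: the distance to the solution set of a consistent finite linear system is at most a constant times the largest constraint violation. Robinson \cite{Rob} obtained such a bound for convex systems with a Slater point and a bounded solution set. For unbounded solution sets the Slater condition is not enough. Conditions at infinity that restore the bound were studied by Auslender and Crouzeix \cite{AC}, Lewis and Pang \cite{LP}, and Klatte and Li \cite{KL}.

Error bounds turn residuals into distances, and so they underlie stopping rules, sensitivity estimates and convergence rates of projection methods (cf.\ \cite{BB,LP}). Since constraints are rarely known exactly, one needs these bounds for nearby systems as well.

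Luo and Tseng \cite{LT} characterized the linear systems whose Hoffman constants remain bounded under small perturbations; see also Az\'e and Corvellec \cite{AzC}. Deng \cite{D} treated finite convex systems, and Ngai, Kruger and Th\'era \cite{NKT,KNT} treated semi-infinite ones. Kruger, L\'opez and Th\'era \cite{KLT} found the radius of stability of local error bounds and estimated a global radius. Wei, Th\'era and Yao \cite{WTY,WTY2,WTY3} characterized stability by minimizing directional derivatives over the unit sphere, and showed that one linear perturbation common to all constraints suffices to test it. Linear systems with uncertain data were studied by Chuong and Jeyakumar \cite{CJ}.

The stability theorems of \cite{LT,D,NKT,KNT,KLT,WTY,WTY2,WTY3} concern a single constant valid for all nearby systems. When their conditions fail, they do not tell whether any nearby system actually loses its global error bound. Linear perturbations cannot decide this in general, since by Hoffman's theorem they never destroy the bound of a finite linear system that remains consistent. We say that the bound is \emph{persistent} if every nearby convex system has one, with its own constant (Definition~\ref{def:rad}). The following two prisms in $\R^3$, with coordinates $(t,y,z)$, show that this is a different property:
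\begin{equation}\label{prisms}
y\le1,\ \ z\le1,\ \ -y-z\le1;\qquad\qquad \pm y\le 1,\ \ \pm z\le1 .
\end{equation}
Neither system is stable. Yet every small perturbation of the triangular prism has a global error bound, while some arbitrarily small perturbations of the square prism have none.

Our main results, for systems of real-valued convex functions, are as follows.
\begin{itemize}
\item Persistence implies stability, unless the recession cone of the solution set is a ray or a line (Theorem~\ref{th:ubp}).
\item For every finite system we find the exact radius of persistence under the addition of convex functions (Theorem~\ref{th:finite}). For a single inequality $f\le0$ with $\dom f^*$ closed, the contribution from infinity is the distance from the origin to the $(m-2)$-skeleton of $\dom f^*$ (Theorem~\ref{th:single}).
\item For semi-infinite systems within a bounded distance of a continuous family of recession functions, we find the exact radius under all Lipschitz perturbations that preserve convexity. It suffices to test linear perturbations plus a small multiple of one fixed function. Persistence is then characterized by directional derivatives (Theorems~\ref{th:semi} and~\ref{th:primal}).
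\item For a strictly feasible linear system with an unbounded solution set, persistence means that the origin is not a convex combination of $m-1$ or fewer normals. For finite rational linear systems, deciding persistence is coNP-complete, although stability can be decided by linear programming (Theorems~\ref{th:linear} and~\ref{th:conp}).
\end{itemize}
We also answer a question raised in \cite[Remark 8]{WTY} and again in \cite[Remark 3.2]{WTY3}, by identifying a type of stability that their boundary condition characterizes (Theorem~\ref{th:question}).

Section 2 contains the definitions and three lemmas. Section 3 treats finite systems and single inequalities. Section 4 treats semi-infinite systems and applies the results to linear systems. Section 5 concludes.

\section{Preliminaries}

The space $\R^m$ carries the Euclidean norm. We write $d(x,E)$, $\co E$, $\bdry E$ and $\sigma_E$ for the distance to a set $E$, its convex hull, its boundary and its support function. We put $[s]_+:=\max\{s,0\}$ and $\inf\emptyset:=+\infty$. For a convex function $\varphi$, the directional derivative, subdifferential and conjugate are $\varphi'(x,h)$, $\partial\varphi(x)$ and $\varphi^*$. Its recession function is $\varphi^\infty=\sigma_{\dom\varphi^*}$. We use the standard inequalities (cf.\ \cite{Roc})
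\begin{equation}\label{rec}
\varphi(x+th)\le\varphi(x)+t\varphi^\infty(h)\quad(t>0),\qquad
\varphi^\infty(h)\le\liminf_{k\to\infty}\frac{\varphi(x_k)}{\|x_k\|},
\end{equation}
where $\|x_k\|\to\infty$ and $x_k/\|x_k\|\to h$ in the second one.

A \emph{system} is a family $F=(f_i)_{i\in I}$ of convex functions $f_i:\R^m\to\R$, where $I$ is a nonempty compact Hausdorff space and $i\mapsto f_i(x)$ is continuous for each $x$. Put
\[
f:=\max_{i\in I}f_i,\qquad I_f(x):=\{i: f_i(x)=f(x)\},\qquad S_F:=\{x:f(x)\le0\}.
\]
We use the corresponding notation for a system $G=(g_i)_{i\in I}$, and identify a single function with the system it defines. A \emph{Slater point} is a point where $f<0$. Suppose that $S_F\ne\emptyset$. The recession cone of $S_F$ is then $\{h:f^\infty(h)\le0\}$. The system has a \emph{global error bound} if, for some $\tau>0$,
\[
d(x,S_F)\le\tau[f(x)]_+\quad\text{for all }x\in\R^m .
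\]
Let $\tau_{\min}(F)$ be the infimum of such $\tau$. We need the following known formulas (see \cite{AzC} or \cite[Theorem 2]{WTY} for the first, and \cite{IT} for the second):
\begin{equation}\label{slope}
\frac1{\tau_{\min}(F)}=\inf_{f(x)>0}d(0,\partial f(x)),\qquad
\partial f(x)=\co\bigcup_{i\in I_f(x)}\partial f_i(x).
\end{equation}

\begin{defi}\label{def:rad}
Let $\bar x\in S_F$. An \emph{$\varepsilon$-perturbation} of $F$ at $\bar x$ is a system $G=(g_i)_{i\in I}$ such that
\[
g_i(\bar x)=f_i(\bar x)\quad\text{and}\quad\Lip(g_i-f_i)\le\varepsilon\qquad\text{for all }i\in I,
\]
where $\Lip$ is the global Lipschitz constant. It is a \emph{convex $\varepsilon$-perturbation} if each difference $g_i-f_i$ is also convex. The \emph{radius of persistence} is
\[
\rad(F,\bar x):=\inf\{\varepsilon>0:\text{some $\varepsilon$-perturbation has no global error bound}\}.
\]
The radius $\rad_c(F,\bar x)\ge\rad(F,\bar x)$ is defined in the same way with convex $\varepsilon$-perturbations. The global error bound is \emph{persistent} if $\rad(F,\bar x)>0$. It is \emph{stable} if there are $c,\varepsilon>0$ with $\tau_{\min}(G)\le c$ for all $\varepsilon$-perturbations $G$.
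\end{defi}

The behavior near $\bar x$ is governed by the quantity used in \cite{WTY},
\[
\beta(F,\bar x):=\inf_{\|h\|=1}f'(\bar x,h)\quad\text{if }f(\bar x)=0.
\]
We put $\beta(F,\bar x):=-\infty$ if $f(\bar x)<0$. In proofs concerning these radii we translate $\bar x$ to the origin and write $\beta$ for $\beta(F,\bar x)$. Every $\varepsilon$-perturbation then satisfies
\begin{equation}\label{calm}
|g(x)-f(x)|\le\varepsilon\|x\|\quad\text{for all }x\in\R^m .
\end{equation}

The \emph{$(m-2)$-skeleton} $\skel E$ of a closed convex set $E\subseteq\R^m$ consists of the points of $E$ that are not the center of an $(m-1)$-dimensional ball contained in $E$ (cf.\ \cite{Sch}). For a polyhedron it is the union of the faces of dimension at most $m-2$. Comparing support functions, we see that for $u\in E$,
\begin{equation}\label{skel}
u\notin\skel E\iff \sigma_{E-u}\ge c\,d(\cdot,\Lambda)\ \text{ for some $c>0$ and some line $\Lambda$ through $0$.}
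\end{equation}

\begin{lemm}\label{lem:sphere}
\leavevmode
\begin{itemize}
\item[(i)] Let $\varphi$ be a finite sublinear function on a Euclidean space, and let its minimum $b$ over the unit sphere be attained at $w$. Then $\varphi-b\ip{w}{\cdot}$ is nonnegative and vanishes at $w$.
\item[(ii)] Let $E\subseteq\R^m$ be nonempty, compact and convex, and let $\varphi:=\sigma_E$. Suppose that $\varphi(z)=0$ and that $H$ is a linear hyperplane not containing $z$. Then
\[
0\in\skel E\iff\inf\{\varphi'(z,y):y\in H,\ \|y\|=1\}=0 .
\]
\end{itemize}
\end{lemm}

\begin{proof}
(i) The function $\varphi-b\|\cdot\|$ attains its minimum at $w$. Hence $\varphi(x)\ge\varphi'(w,x)\ge b\ip wx$ for all $x$.

(ii) For $m=1$ both statements are false, so let $m\ge2$ and denote the infimum by $b$. Write $x=y+sz$ with $y\in H$. Since $\varphi(z)=0$, we have $\varphi(x)\ge\varphi'(z,x)=\varphi'(z,y)\ge b\|y\|$. If $b>0$, then $\varphi\ge b\,d(\cdot,\R z)$ and $0\notin\skel E$. If $b<0$, then $\varphi$ takes negative values and $0\notin E$. If $b=0$, then $0\in E$ and $\varphi(z+sy)=o(s)$ as $s\to0^+$ for some unit $y\in H$. A line $\Lambda$ as in \eqref{skel} would have to be $\R z$, and this estimate excludes it.
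\end{proof}

The next lemma is a variant of the local results in \cite[Theorem 2.2]{KLT} and \cite[Theorem 5]{WTY}. Throughout the paper,
\[
q(x):=\sqrt{1+\|x-\bar x\|^2}-1 .
\]

\begin{lemm}\label{lem:local}
Let $F$ be a system and $\bar x\in S_F$.
\begin{itemize}
\item[(i)] If $\varepsilon<|\beta(F,\bar x)|$, every $\varepsilon$-perturbation has a global error bound or a Slater point.
\item[(ii)] If $\beta(F,\bar x)$ is finite, there is $v$ with $\|v\|=|\beta(F,\bar x)|$ such that, for every $\eta>0$, the system $(f_i+\ip{v}{\cdot-\bar x}+\eta q)_{i\in I}$ has no global error bound.
\end{itemize}
\end{lemm}

\begin{proof}
(i) If $\beta>0$, then $g\ge(\beta-\varepsilon)\|\cdot\|$ by \eqref{calm}, which is a global error bound. If $\beta<0$, there is $x$ with $f(x)<-\varepsilon\|x\|$, and then $g(x)<0$.

(ii) Let the unit vector $w$ attain $\beta$, and put $v:=-\beta w$. By Lemma~\ref{lem:sphere}(i), the function $g:=f+\ip v\cdot+\eta q$ satisfies $g\ge\eta q$ and $g(sw)=o(s)$ as $s\to0^+$. Its solution set is $\{0\}$, so the error bound fails.
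\end{proof}

Suppose that $\|x_k\|\to\infty$ and $x_k/\|x_k\|\to h$. We then always write
\[
x_k=t_kh+y_k,\qquad y_k\perp h,\qquad \rho_k:=\|y_k\|=d(x_k,\R h),
\]
and discard finitely many terms so that $t_k>0$. Note that $\rho_k=o(t_k)$. We say that $(x_k)$ \emph{escapes along} $h$ if, in addition, $\rho_k\to\infty$. The last lemma of this section describes how a global error bound can fail at infinity.

\begin{lemm}\label{lem:escape}
\leavevmode
\begin{itemize}
\item[(i)] Let $\varphi:\R^m\to\R$ be convex. Suppose that $\|x_k\|\to\infty$, $x_k/\|x_k\|\to h$, $x_k^*\in\partial\varphi(x_k)$ and $x_k^*\to0$. Then $\varphi^\infty(h)=0$ and
\[
\varphi(x_k)\le\varphi(x)+\|x_k^*\|\,\|y_k-x\|\quad\text{for all }x\in\R^m .
\]
\item[(ii)] Let a system $G$ have a Slater point and no global error bound. Then there are a sequence $(x_k)$ escaping along some $h$, and $x_k^*\in\partial g(x_k)$, such that $x_k^*\to0$, $g^\infty(h)=0$ and $0<g(x_k)=o(\rho_k)$.
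\end{itemize}
\end{lemm}

\begin{proof}
(i) Since $\varphi(x_k)\le\varphi(0)+\ip{x_k^*}{x_k}$, \eqref{rec} gives $\varphi^\infty(h)\le0$. Also $\varphi^\infty(h)\ge\ip{x_k^*}h\to0$. The inequality follows from $\varphi(x_k)\le\varphi(x+t_kh)+\ip{x_k^*}{y_k-x}$ and \eqref{rec}.

(ii) By \eqref{slope} there are $x_k$ and $x_k^*\in\partial g(x_k)$ with $g(x_k)>0$ and $x_k^*\to0$. Let $g(\hat x)<0$. From $-g(\hat x)\le\|x_k^*\|\|x_k-\hat x\|$ we get $\|x_k\|\to\infty$. Pass to a subsequence with $x_k/\|x_k\|\to h$. Part (i) gives $g^\infty(h)=0$ and $g(x_k)-g(\hat x)\le\|x_k^*\|\|y_k-\hat x\|$. Hence $\rho_k\to\infty$ and $g(x_k)=o(\rho_k)$.
\end{proof}

\section{Persistence of Error Bounds for Finitely Many Convex Inequalities}

In this section $I$ is finite. We first compute $\rad_c$ for an arbitrary system, and then turn to a single inequality.

\subsection{The Radius of Persistence}

The following condition is the obstruction at infinity.

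\begin{defi}\label{def:flat}
A finite system $F$ is \emph{flat at infinity} if there are a nonempty set $J\subseteq I$ and a sequence $(x_k)$, escaping along some $h$, such that
\begin{itemize}
\item[(F1)] $\limsup_{k} f(x_k)/\|x_k\|\le0$;
\item[(F2)] $\liminf_{k} f_i(x_k)/\rho_k\ge0$ for all $i\in J$;
\item[(F3)] $d\big(0,\co\bigcup_{i\in J}\partial f_i(x_k)\big)\to0$.
\end{itemize}
We put
\[
r(F):=\inf\Big\{\max_{i\in I}\|v_i\|:\ (f_i+\ip{v_i}\cdot)_{i\in I}\text{ is flat at infinity}\Big\}.
\]
\end{defi}

Flatness is unchanged by translating $\R^m$ or adding constants to the $f_i$. By separation, (F3) is equivalent to $\liminf_k\inf_{\|w\|=1}\max_{i\in J}f_i'(x_k,w)\ge0$. The definition resembles the failure of the qualification conditions in \cite{NKT} and \cite[Theorem 10]{WTY}. The essential difference is the denominator in (F2), which is the distance to a recession line. Its role comes from the following interpolation lemma.

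\begin{lemm}\label{lem:interp}
Let $(x_k)_{k\ge1}$ escape along $h$ and let $\eta>0$. For each $i$ in a finite set, let real numbers $\alpha_{ik}$ satisfy $[\alpha_{ik}]_+=o(\rho_k)$ and $[-\alpha_{ik}]_+=o(\|x_k\|)$. Then there are convex functions $p_i$ with $p_i(0)=0$ and $\Lip(p_i)\le\eta$ such that, along a common subsequence,
\[
p_i(x_k)=\alpha_{ik}\qquad\text{and}\qquad d(0,\partial p_i(x_k))\to0 .
\]
\end{lemm}

\begin{proof}
We may assume that $\rho_k>0$. For $k\ge1$ define the affine functions
\[
\ell_{ik}(x):=1-\sqrt{\rho_k}-\frac{1+[-\alpha_{ik}]_+}{t_k}\ip hx+\frac{[\alpha_{ik}]_++\sqrt{\rho_k}}{\rho_k^2}\ip{y_k}x .
\]
Put also $x_0:=0$, $\alpha_{i0}:=0$ and $\ell_{i0}:=-\eta\ip h\cdot$. Then $\ell_{ik}(x_k)=\alpha_{ik}$ for all $k\ge0$.

As $k\to\infty$, we have $\nabla\ell_{ik}\to0$ and $\ell_{ik}(x)\to-\infty$ for each fixed $x$. For each fixed $j\ge0$,
\[
\frac{\ell_{ij}(x_k)}{\|x_k\|}\to\ip{\nabla\ell_{ij}}h<0,\qquad\text{while}\qquad\frac{\alpha_{ik}}{\|x_k\|}\to0 .
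\]
We can therefore choose inductively an infinite set $K$ of indices, containing $0$, such that $\|\nabla\ell_{ik}\|\le\eta$ and $\ell_{ij}(x_k)\le\alpha_{ik}$ for all $i$ and all $j,k\in K$. The functions $p_i:=\sup_{j\in K}\ell_{ij}$ have the required properties, since $\nabla\ell_{ik}\in\partial p_i(x_k)$ for $k\in K$.
\end{proof}

\begin{theo}\label{th:finite}
For every finite system $F$ and every $\bar x\in S_F$,
\[
\rad_c(F,\bar x)=\min\{|\beta(F,\bar x)|,\ r(F)\}.
\]
\end{theo}

\begin{proof}
\emph{Upper bound.} Lemma~\ref{lem:local}(ii) gives $\rad_c(F,\bar x)\le|\beta|$. Suppose that the functions $\tilde f_i:=f_i+\ip{v_i}\cdot$ form a flat system, with $J$ and $(x_k)$ as in Definition~\ref{def:flat}. Put
\[
\alpha_{ik}:=1-\tilde f_i(x_k)\quad(i\in J),\qquad \alpha_{ik}:=-[\tilde f_i(x_k)]_+\quad(i\notin J).
\]
By (F1) and (F2), Lemma~\ref{lem:interp} applies for any $\eta>0$. Let $g_i:=\tilde f_i+p_i$. Along the subsequence we have $g(x_k)=1$ and $I_g(x_k)=J$, so (F3) gives $d(0,\partial g(x_k))\to0$. By \eqref{slope}, $G$ has no global error bound. It is a convex $(\max_i\|v_i\|+\eta)$-perturbation. Hence $\rad_c(F,\bar x)\le r(F)$.

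\emph{Lower bound.} Let $\varepsilon<|\beta|$, and let $g_i=f_i+p_i$ define a convex $\varepsilon$-perturbation with no global error bound. We show that $r(F)\le\varepsilon$. By Lemma~\ref{lem:local}(i), we can take $x_k$, $x_k^*$ and $h$ as in Lemma~\ref{lem:escape}(ii). Along a subsequence, $I_g(x_k)$ is a fixed set $J$. Write
\[
x_k^*=\sum_{i\in J}\lambda_{ik}(u_{ik}+v_{ik}),\qquad u_{ik}\in\partial f_i(x_k),\quad v_{ik}\in\partial p_i(x_k),
\]
with $\lambda_{ik}\ge0$ and $\sum_{i\in J}\lambda_{ik}=1$. For $i\notin J$ choose any $v_{ik}\in\partial p_i(x_k)$. Along a further subsequence, $v_{ik}\to v_i$ with $\|v_i\|\le\varepsilon$.

Apply Lemma~\ref{lem:escape}(i) to the convex function $e_i:=p_i-\ip{v_i}\cdot$. It gives $[e_i(x_k)]_+=o(\rho_k)$ and $e_i^\infty(h)=0$. Since $e_i$ is Lipschitz, we also have
\[
e_i(x_k)=e_i(t_kh)+O(\rho_k)=o(\|x_k\|).
\]
Now $f_i+\ip{v_i}\cdot=g_i-e_i$ and $0<g(x_k)=o(\rho_k)$, so these functions satisfy (F1) and (F2). They satisfy (F3) because $\sum_{i\in J}\lambda_{ik}(u_{ik}+v_i)=x_k^*+o(1)$. Thus $r(F)\le\varepsilon$.
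\end{proof}

\begin{rema}
The formula involves only linear perturbations, although the flat systems they produce may well have global error bounds. It is an arbitrarily small nonlinear term that then destroys the bound. In particular, a finite system with a Slater point $\bar x$ has $\rad_c(F,\bar x)>0$ if and only if no sufficiently small linear perturbation of it is flat at infinity.
\end{rema}

\subsection{A Single Convex Inequality}

For one inequality, flatness is tied to the facial structure of $\dom f^*$.

\begin{lemm}\label{lem:flat}
Let $\varphi:\R^m\to\R$ be convex with $\min_{\|h\|=1}\varphi^\infty(h)=0$. If $\varphi$ is not flat at infinity, then $\varphi^\infty\ge c\,d(\cdot,\Lambda)$ for some $c>0$ and some line $\Lambda$ through the origin.
\end{lemm}

\begin{proof}
Suppose that no such $c$ and $\Lambda$ exist. Take a unit vector $h_0$ with $\varphi^\infty(h_0)=0$. There are unit vectors $h_k$ with $0\le\varphi^\infty(h_k)<d(h_k,\R h_0)/k$, and we may assume that $h_k\to h$. If $h\notin\R h_0$, then $\varphi^\infty(h)=0$ by lower semicontinuity, so $\varphi^\infty$ vanishes on the cone generated by $h_0$ and $h$. In that case replace $h_k$ by the normalization of $h_0+h/k$, and then $h$ by $h_0$. In both cases
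\[
h_k\to h,\qquad 0<\delta_k:=d(h_k,\R h)\to0,\qquad\varphi^\infty(h_k)\le\delta_k/k .
\]
The function $\varphi_k:=\varphi+(\delta_k/k)\|\cdot\|$ is coercive, because $\varphi^\infty\ge0$. Choose $s_k$ with $s_k\delta_k/k\ge1+|\varphi(0)|+|\inf\varphi_k|$. By \eqref{rec},
\[
\varphi_k(s_kh_k)-\inf\varphi_k\le3s_k\delta_k/k .
\]
Let $x_k$ minimize $\varphi_k+(6/k)\|\cdot-s_kh_k\|$. Then $\|x_k-s_kh_k\|\le s_k\delta_k/2$ and $d(0,\partial\varphi(x_k))\le7/k$. Hence $(x_k)$ escapes along $h$, with $\rho_k\ge s_k\delta_k/2$. Moreover,
\[
-\frac{5\rho_k}k\le\inf\varphi_k-\frac{\delta_k}k\|x_k\|\le\varphi(x_k)\le\varphi(0)+\frac7k\|x_k\| .
\]
Thus (F1)--(F3) hold, a contradiction.
\end{proof}

\begin{theo}\label{th:single}
Let $f:\R^m\to\R$ be convex with $D:=\dom f^*$ closed, and let $f(\bar x)\le0$. Then
\[
\rad(f,\bar x)=\rad_c(f,\bar x)=\min\{|\beta(f,\bar x)|,\ d(0,\skel D)\}.
\]
\end{theo}

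\begin{proof}
Let $u\in\skel D$. Then $u\in\bdry D$, so the recession function $\sigma_{D-u}$ of $f-\ip u\cdot$ has minimum $0$ on the unit sphere. By \eqref{skel} and Lemma~\ref{lem:flat}, $f-\ip u\cdot$ is flat at infinity. Hence $r(f)\le d(0,\skel D)$, and Theorem~\ref{th:finite} gives the upper bound for both radii.

Conversely, let $\varepsilon<|\beta|$ and let $g$ be an $\varepsilon$-perturbation with no global error bound. By Lemma~\ref{lem:local}(i), we can take $x_k$, $x_k^*$ and $h$ as in Lemma~\ref{lem:escape}(ii). Since $g'(x_k,\cdot)\le f'(x_k,\cdot)+\varepsilon\|\cdot\|$, there are $u_k\in\partial f(x_k)\subseteq D$ with $\|u_k-x_k^*\|\le\varepsilon$. Along a subsequence, $u_k\to u\in D$ with $\|u\|\le\varepsilon$. For $\varphi:=f-\ip u\cdot$, Lemma~\ref{lem:escape}(i) gives
\begin{equation}\label{small}
\varphi^\infty(h)=0\qquad\text{and}\qquad[\varphi(x_k)]_+=o(\rho_k).
\end{equation}
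Suppose that $D$ contains an $(m-1)$-dimensional ball with center $u$ and radius $2c>0$. Since $\sigma_{D-u}(h)=0$, this ball is orthogonal to $h$. The convex function $f^*$ is finite on it, and hence bounded above by some $M$ on the concentric ball of radius $c$. Fenchel's inequality gives $\varphi\ge c\,d(\cdot,\R h)-M$, which contradicts \eqref{small}. Thus $u\in\skel D$ and $d(0,\skel D)\le\varepsilon$.
\end{proof}

\begin{exam}\label{ex:sharp}
The restrictions in Theorems~\ref{th:finite} and~\ref{th:single} are needed. Take $\bar x=0$ in $\R^2$. Let $\omega(t):=t$ for $t\le1$ and $\omega(t):=\sqrt t$ for $t\ge1$, and consider the convex functions
\[
\varphi_0:=|y|+[-t]_+-1,\qquad \varphi_1:=[\,|y|-\omega(t)]_+-1,\qquad \varphi_2:=\varphi_1-\omega(t).
\]
(a) Theorem~\ref{th:single} gives $\rad(\varphi_0,0)=1$. The function $\varphi_1$ has the same recession function as $\varphi_0$, but it is flat along $x_k=(k^2,k/2)$, so $\rad_c(\varphi_1,0)=0$. Thus recession functions alone do not decide persistence in general.

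(b) Suppose that $\varphi_2+\ip v\cdot$ is flat and $\|v\|<1$. Condition (F3) forces the points eventually into the region $|y|\le\omega(t)$, and forces the $t$-component of $v$ to vanish. In that region the function is at most $-(1-\|v\|)|y|$, contrary to (F2). Hence $\rad_c(\varphi_2,0)\ge1$. However, for $T\ge1$ the convex function $\varphi_1-\min\{\omega(t),\omega(T)\}$ is flat, and it is a $1/(2\sqrt T)$-perturbation of $\varphi_2$. By Theorem~\ref{th:finite}, $\rad(\varphi_2,0)=0$.
\end{exam}

\subsection{The Boundary Condition}

In this subsection only, as in \cite{WTY}, $f$ and $g$ are proper lower semicontinuous convex functions that may take the value $+\infty$. We assume that $\emptyset\ne\bdry S_f\subseteq f^{-1}(0)$, and $\Lip(f-g)<\varepsilon$ means that $g=f+p$ with $p$ real-valued and $\Lip(p)<\varepsilon$. Consider the condition
\begin{equation}\label{bd}
\inf\{|\beta(f,\bar x)|:\bar x\in\bdry S_f\}>0,
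\end{equation}
and the following two properties:
\begin{itemize}
\item[(S1)] there are $c,\varepsilon>0$ such that $\tau_{\min}(g)\le c$ whenever $\Lip(f-g)<\varepsilon$ and $g$ vanishes at some point of $\bdry S_f$;
\item[(S2)] there are $c,\varepsilon>0$ such that $\tau_{\min}(g)\le c$ whenever $\Lip(f-g)<\varepsilon$ and $S_f\subseteq S_g$.
\end{itemize}
Wei, Th\'era and Yao \cite[Theorem 7]{WTY} proved that (S1)$\,\Rightarrow\,$\eqref{bd}$\,\Rightarrow\,$(S2). They asked whether \eqref{bd} characterizes some type of stability, and conjectured that it would lie strictly between (S1) and (S2). The answer is a semiglobal stability, in which the constant is global and only the size of the perturbation depends on the region.

\begin{theo}\label{th:question}
Under the assumptions of this subsection, the following are equivalent:
\begin{itemize}
\item[(i)] condition \eqref{bd} holds;
\item[(ii)] there is $c>0$ such that every bounded set $B\subseteq\R^m$ admits $\varepsilon>0$ for which
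\[
d(x,S_g)\le c[g(x)]_+\quad\text{for all }x\in B,
\]
whenever $\Lip(f-g)<\varepsilon$ and $g$ vanishes at some point of $B\cap\bdry S_f$.
\end{itemize}
Property {\rm(ii)} is strictly weaker than {\rm(S1)} and strictly stronger than {\rm(S2)}.
\end{theo}

\begin{proof}
(i)$\,\Rightarrow\,$(ii): Take $\tau>0$ with $2\tau$ smaller than the infimum in \eqref{bd}, and put $c:=1/\tau$. If $\beta(f,\bar x)>0$ at some boundary point, then $S_f=\{\bar x\}$ and $g\ge\tau\|\cdot-\bar x\|$ for $\varepsilon\le\tau$, so (ii) holds. Otherwise $f$ takes negative values, and hence $f^{-1}(0)=\bdry S_f$. Then
\begin{equation}\label{out}
\inf_{\|h\|=1}f'(z,h)\le-2\tau\qquad\text{whenever }0\le f(z)<+\infty .
\end{equation}
For $f(z)=0$ this is the choice of $\tau$. For $f(z)>0$ it is the claim established in the proof of \cite[Theorem 7]{WTY}.

Suppose that (ii) fails for some $B$. Then there are $g_k=f+p_k$ and $x_k\in B$ such that $\Lip(p_k)\to0$, both $g_k$ and $p_k$ vanish at a point of $B$, and $0<g_k(x_k)<\tau d(x_k,S_{g_k})$. Let $z_k$ minimize $[g_k]_++\tau\|\cdot-x_k\|$. Then $\|z_k-x_k\|<d(x_k,S_{g_k})$. Hence $(z_k)$ is bounded and $g_k(z_k)>0$, so $\liminf_kf(z_k)\ge0$. Since $g_k>0$ near $z_k$, this point also minimizes the convex function $g_k+\tau\|\cdot-x_k\|$. Therefore
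\[
f(x)\ge f(z_k)-(\tau+\Lip(p_k))\|x-z_k\|\quad\text{for all }x\in\R^m .
\]
Let $z$ be a cluster point of $(z_k)$. This inequality and lower semicontinuity give $0\le f(z)<+\infty$ and $f\ge f(z)-\tau\|\cdot-z\|$, contrary to \eqref{out}.

(ii)$\,\Rightarrow\,$(i): Let $\bar x\in\bdry S_f$ and $\beta:=\beta(f,\bar x)$. If $\beta\ge0$, take $g:=f+\eta\|\cdot-\bar x\|$, so that $S_g=\{\bar x\}$. Property (ii) on a ball around $\bar x$ gives $\beta+\eta\ge1/c$ for all small $\eta>0$. Hence $\beta\ge1/c$.

Now let $-\infty<\beta<0$. If $\bar x$ is the only boundary point, \eqref{bd} holds. Otherwise take another boundary point $x'$ and put $g:=f+\eta\|\cdot-x'\|$. Since $g\ge g(\bar x)-(|\beta|+\eta)\|\cdot-\bar x\|$, we have $0<g(\bar x)\le(|\beta|+\eta)d(\bar x,S_g)$. Property (ii) with $B=\{\bar x,x'\}$ gives $|\beta|\ge1/c$ as $\eta\to0^+$.

For the last assertion, $f(x)=e^x-1$ satisfies \eqref{bd} but not (S1) by \cite[Example 9]{WTY}. The function $f(x)=[x]_+$ violates \eqref{bd}, but satisfies (S2) with $\varepsilon=1/2$ and $c=2$, because $g$ has slope at least $1/2$ wherever it is positive.
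\end{proof}

\section{Persistence of Error Bounds for Semi-infinite Convex Constraint Systems}

We return to real-valued functions and allow any compact Hausdorff index set $I$. The constraints are perturbed independently. Unlike \cite[Theorem 15]{WTY}, we impose no inclusion between the active index sets of $F$ and $G$ away from $\bar x$.

\subsection{Persistence and Stability}

Put $\beta_\infty(F):=\min_{\|h\|=1}f^\infty(h)$. In the next theorem, the equivalence of (i) and (ii) is a version of the criteria of Luo--Tseng \cite{LT} and Deng \cite{D}. The new assertion is that the existence of the bounds forces a uniform constant, apart from one exceptional configuration.

\begin{theo}\label{th:ubp}
Let $F$ be a system and $\bar x\in S_F$. Consider the statements:
\begin{itemize}
\item[(i)] $\beta(F,\bar x)\ne0$ and $\beta_\infty(F)\ne0$;
\item[(ii)] the global error bound is stable;
\item[(iii)] $\rad(F,\bar x)>0$;
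\item[(iv)] $\rad_c(F,\bar x)>0$.
\end{itemize}
Then {\rm(i)}$\,\Leftrightarrow\,${\rm(ii)}$\,\Rightarrow\,${\rm(iii)}$\,\Rightarrow\,${\rm(iv)}. If {\rm(iv)} holds and {\rm(i)} fails, then the recession cone of $S_F$ spans a line $\Lambda$, and $f^\infty\ge c\,d(\cdot,\Lambda)$ for some $c>0$. In particular, the four statements are equivalent unless that cone is a ray or a line.
\end{theo}

\begin{proof}
(i)$\,\Rightarrow\,$(ii): Let $G$ be an $\varepsilon$-perturbation with $\varepsilon$ small, and use \eqref{calm}. If $\beta>0$, then $\tau_{\min}(G)\le(\beta-\varepsilon)^{-1}$. If $\beta_\infty(F)<0$, then $g^\infty(h)\le\beta_\infty(F)+\varepsilon$ for some unit $h$, and \eqref{rec} gives $\tau_{\min}(G)\le(|\beta_\infty(F)|-\varepsilon)^{-1}$.

In the remaining case, $f(\hat x)<0$ for some $\hat x$, and $f\ge a\|\cdot\|-b$ for some $a,b>0$. For small $\varepsilon$ we have $g(\hat x)\le f(\hat x)/2$, and $S_G$ lies in a ball around $\hat x$ whose radius $R$ does not depend on $G$. We use Robinson's argument \cite{Rob}. If $g(x)>0$, let $z$ be the zero of $g$ on the segment $[\hat x,x]$. By convexity, $\|x-z\|\le g(x)\|z-\hat x\|/|g(\hat x)|$. Hence $\tau_{\min}(G)\le2R/|f(\hat x)|$.

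The implications (ii)$\,\Rightarrow\,$(iii)$\,\Rightarrow\,$(iv) are clear, and (iv) implies $\beta\ne0$ by Lemma~\ref{lem:local}(ii).

It remains to consider the case $\beta_\infty(F)=0$. Take a unit $h$ with $f^\infty(h)=0$. For $\eta>0$, the system $g_i:=f_i+\eta\|\cdot\|$ has a bounded solution set, and $g(sh)\le\eta s$ for $s>0$. Thus $\tau_{\min}(G)\ge1/\eta$, and (ii) fails. If (iv) holds, then $f$ is not flat at infinity. Otherwise Theorem~\ref{th:finite} would give arbitrarily small convex perturbations $f+p$ without a global error bound, and we could add the same $p$ to every $f_i$. Lemma~\ref{lem:flat} now gives $c$ and $\Lambda$. The recession cone contains $h$ and is contained in $\Lambda$.
\end{proof}

\subsection{The Radius of Persistence}

We now settle the exceptional case, and compute both radii, under the following assumption:
\begin{itemize}
\item[\bf(A)] the map $(i,h)\mapsto f_i^\infty(h)$ is finite and continuous, and $\sup_{i,x}|f_i(x)-f_i^\infty(x)|<+\infty$.
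\end{itemize}
It holds whenever $f_i(x)=\max_{w\in W}(\ip{a(i,w)}x-b(i,w))$ with $W$ compact and $a,b$ continuous. This covers continuous families of linear, second-order cone, largest eigenvalue and log-sum-exp constraints.

Under (A), the set $D_i:=\dom f_i^*$ is compact and convex, with support function $f_i^\infty$. These sets lie in a common ball of some radius $L>0$ around the origin, so all $f_i$ and $f_i^\infty$ are $L$-Lipschitz. In particular, (A) is invariant under translations.

Call $\varepsilon>0$ \emph{critical} if there are a unit vector $h$, a nonempty finite set $J\subseteq I$ and vectors $v_j$ with $\|v_j\|\le\varepsilon$ $(j\in J)$ such that
\begin{equation}\label{crit}
f^\infty(h)\le\varepsilon,\qquad\sigma_E(h)=0,\qquad0\in\skel E,\qquad\text{where }E:=\co\bigcup_{j\in J}(D_j+v_j).
\end{equation}
Let $\kappa(F)$ be the infimum of the critical numbers.

\begin{theo}\label{th:semi}
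Let $F$ satisfy {\rm(A)} and let $\bar x\in S_F$. Then
\[
\rad(F,\bar x)=\rad_c(F,\bar x)=\min\{|\beta(F,\bar x)|,\ \kappa(F)\}.
\]
For every $\varepsilon$ larger than this number, some system of the form
\begin{equation}\label{test}
g_i=f_i+\ip{v_i}{\cdot-\bar x}+\eta q,\qquad i\mapsto v_i\text{ continuous},\quad\eta>0,\quad\max_i\|v_i\|+\eta\le\varepsilon,
\end{equation}
has no global error bound.
\end{theo}

\begin{proof}
Let $\bar x=0$, and let $C$ be the supremum in (A).

\emph{Upper bound.} Let $\varepsilon$ be critical, with data as in \eqref{crit}, and let $\delta>0$. In view of Lemma~\ref{lem:local}(ii), it suffices to construct a system \eqref{test} of size $\varepsilon+4\delta$ with no global error bound. Put
\[
\varphi:=\sigma_E=\max_{j\in J}\big(f_j^\infty+\ip{v_j}\cdot\big)\ge0 .
\]
By Lemma~\ref{lem:sphere}(ii), there is a unit $y\perp h$ with $\varphi(h+sy)=o(s)$ as $s\to0^+$.

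We first extend $(v_j)$ to $I$. Choose disjoint open neighborhoods $U_j$ of the points $j\in J$ such that $f_i^\infty(h)+\ip{v_j}h<\delta$ for $i\in U_j$. Choose continuous $\chi_j:I\to[0,1]$ with $\chi_j(j)=1$ and $\chi_j=0$ outside $U_j$. Put
\[
v_i^0:=\sum_{j\in J}\chi_j(i)v_j-\Big(1-\sum_{j\in J}\chi_j(i)\Big)\varepsilon h .
\]
Then $\|v_i^0\|\le\varepsilon$ and $f_i^\infty(h)+\ip{v_i^0}h\le\delta$ for all $i$. For small $s_0>0$, the function
\[
\omega(i):=\max_{0\le s\le s_0}\big[f_i^\infty(h+sy)+\ip{v_i^0}{h+sy}-\varphi(h+sy)\big]_+
\]
is therefore at most $2\delta$. It is continuous and vanishes on $J$. Thus $v_i:=v_i^0-\omega(i)h$ is a continuous extension of $(v_j)$ satisfying
\begin{equation}\label{dom}
f_i^\infty(h+sy)+\ip{v_i}{h+sy}\le\varphi(h+sy)\qquad(i\in I,\ 0\le s\le s_0).
\end{equation}

Let $g_i:=f_i+\ip{v_i-\delta h}\cdot+\delta q$ and $\pi(x):=\|x\|-\ip hx$. The function $\pi$ underlies the classical example of a Slater inequality without a global error bound (cf.\ \cite{LP}). Since $\varphi\ge0$ and $q\ge\|\cdot\|-1$, we have $g\ge\delta(\pi-1)-C$. With $M:=1+C/\delta$, every $z\in S_G$ therefore satisfies
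\[
d(z,\R h)^2=\pi(z)(\|z\|+\ip hz)\le2M\|z\| .
\]
Let $x_k:=k^3h+k^2y$. A point $z$ within distance $k^2/2$ of $x_k$ has $d(z,\R h)\ge k^2/2$ and $\|z\|\le3k^3$. Hence $d(x_k,S_G)\ge k^2/2$ for large $k$. On the other hand, \eqref{dom}, $q\le\|\cdot\|$ and $\pi(x_k)\le k/2$ give, for large $k$,
\[
g(x_k)\le k^3\varphi(h+y/k)+C+\delta k/2=o(k^2).
\]
So $G$ has no global error bound.

\emph{Lower bound.} Let $\varepsilon<|\beta|$, and let $G$ be an $\varepsilon$-perturbation with no global error bound. We prove that $\kappa(F)\le\varepsilon$. By Lemma~\ref{lem:local}(i), we can take $x_k$, $x_k^*$ and $h$ as in Lemma~\ref{lem:escape}(ii). By \eqref{calm} and \eqref{rec}, $f^\infty(h)\le\varepsilon$ and $g(t_kh)\le g(0)\le0$.

\emph{Step 1: the relevant constraints are almost affine on $[t_kh,x_k]$.} By \eqref{slope} and Carath\'eodory's theorem, $x_k^*$ is a convex combination $\sum_j\lambda_{jk}a_{jk}$ of at most $m+1$ vectors $a_{jk}\in\partial g_{i_{jk}}(x_k)$, with $i_{jk}\in I_g(x_k)$. By merging terms, we may take these indices distinct for each $k$. The vectors $a_{jk}$ are bounded by $L+\varepsilon$. Along a subsequence, the number of terms is constant, $\lambda_{jk}\to\lambda_j$, $a_{jk}\to a_j$ and $y_k/\rho_k\to y$. Keep only the terms with $\lambda_j>0$, say $j=1,\dots,n$. Then $\sum_j\lambda_j=1$ and $\sum_j\lambda_ja_j=0$. We have
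\[
\ip{a_{jk}}h\le g^\infty(h)=0,\qquad\ip{a_{jk}}{y_k}\ge g(x_k)-g(t_kh)\ge0 .
\]
Passing to the limit and using $\sum_j\lambda_ja_j=0$, we obtain $\ip{a_j}h=\ip{a_j}y=0$. In particular,
\[
\gamma_k:=2C+\max_j\ip{a_{jk}}{y_k}=o(\rho_k).
\]
Let $z\in[t_kh,x_k]$. Then $g_{i_{jk}}(z)\le g(z)\le g(x_k)$, so for all $x$,
\[
g_{i_{jk}}(x)\ge g(x_k)+\ip{a_{jk}}{x-x_k}\ge g_{i_{jk}}(z)+\ip{a_{jk}}{x-z}-\ip{a_{jk}}{y_k}.
\]
Write $\sigma_{jk}:=f_{i_{jk}}^\infty$. By (A) and the Lipschitz bound on the perturbation,
\begin{equation}\label{approx}
\sigma_{jk}(x)\ge\sigma_{jk}(z)+\ip{a_{jk}}{x-z}-\varepsilon\|x-z\|-\gamma_k\quad\text{for all }x\in\R^m .
\end{equation}

\emph{Step 2: choice of the linear perturbation.} Fix an integer $N\ge2$ and divide $[t_kh,x_k]$ into $N$ equal parts. The second differences of $\sigma_{jk}$ at the $N-1$ interior nodes are nonnegative, and their sum is at most $2L\rho_k/N$. Hence there is an interior node $z_k$, with neighbors $z_k^\pm:=z_k\pm y_k/N$, such that
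\begin{equation}\label{second}
\sigma_{jk}(z_k^+)+\sigma_{jk}(z_k^-)-2\sigma_{jk}(z_k)\le\frac{2nL\rho_k}{N(N-1)}\qquad(j=1,\dots,n).
\end{equation}
Take $z=z_k$ in \eqref{approx}. Its left side is convex in $x$ and its right side is concave, so an affine function lies between them. The gradient $u_{jk}$ of this affine function satisfies $\|u_{jk}-a_{jk}\|\le\varepsilon$ and
\[
\sigma_{jk}(x)\ge\sigma_{jk}(z_k)+\ip{u_{jk}}{x-z_k}-\gamma_k\quad\text{for all }x\in\R^m .
\]
The sublinear function $\psi_{jk}:=\sigma_{jk}-\ip{u_{jk}}\cdot$ is thus bounded below, and so it is nonnegative. Taking $x=0$ gives $\psi_{jk}(z_k)\le\gamma_k$. Put $\theta:=3nL/(N-1)$. By \eqref{second}, both $\psi_{jk}(z_k)$ and $\psi_{jk}(z_k^+)$ are at most $\theta\rho_k/N$ for large $k$.

Let $\bar a_{jk}$ be the orthogonal projection of $a_j$ onto $\{h,y_k\}^\perp$. Then $\sum_j\lambda_j\bar a_{jk}=0$ and $\bar a_{jk}-a_{jk}\to0$. Put $v_{jk}:=\bar a_{jk}-u_{jk}$, so that $\|v_{jk}\|\le\varepsilon+o(1)$. The set $E_k:=\co\bigcup_j(D_{i_{jk}}+v_{jk})$ has support function $\varphi_k=\max_j(\psi_{jk}+\ip{\bar a_{jk}}\cdot)$. Since $\bar a_{jk}$ is orthogonal to $z_k$ and $z_k^+$, we obtain
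\begin{equation}\label{two}
\varphi_k\ge0,\qquad\varphi_k(z_k)\le\theta\rho_k/N,\qquad\varphi_k(z_k^+)\le\theta\rho_k/N .
\end{equation}

\emph{Step 3: a point of the skeleton near the origin.} Let $\zeta_k$ minimize $\varphi_k+2\theta\|\cdot-z_k\|$ over the hyperplane $t_kh+h^\perp$. By \eqref{two},
\[
\varphi_k(\zeta_k)\le\frac{\theta\rho_k}N,\qquad\|\zeta_k-z_k\|\le\frac{\rho_k}{2N},\qquad\|z_k^+-\zeta_k\|\ge\frac{\rho_k}{2N}.
\]
Let $b_k$ be the minimum of $\varphi_k'(\zeta_k,\cdot)$ over the unit sphere of $h^\perp$, attained at $w_k$. The minimality of $\zeta_k$ gives $b_k\ge-2\theta$. The direction from $\zeta_k$ to $z_k^+$ and \eqref{two} give $b_k\le2\theta$. Define
\[
c_k:=b_kw_k+\frac{\varphi_k(\zeta_k)-b_k\ip{w_k}{\zeta_k}}{t_k}\,h .
\]
The numerator is $O(\rho_k)$, so $\|c_k\|\le2\theta+o(1)$. The support function $\varphi_k-\ip{c_k}\cdot$ of $E_k-c_k$ vanishes at $\zeta_k$. By Lemma~\ref{lem:sphere}(i), its directional derivative at $\zeta_k$ has minimum $0$ over the unit sphere of $h^\perp$. Lemma~\ref{lem:sphere}(ii) gives $0\in\skel(E_k-c_k)$.

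Finally, $h_k:=\zeta_k/\|\zeta_k\|\to h$, so $f^\infty(h_k)\le\varepsilon+o(1)$. The vector $h_k$, the indices $i_{jk}$ and the vectors $v_{jk}-c_k$ satisfy \eqref{crit} with $\varepsilon+2\theta+o(1)$ in place of $\varepsilon$. Letting $k\to\infty$ and then $N\to\infty$, we get $\kappa(F)\le\varepsilon$.
\end{proof}

The criterion can be stated with directional derivatives alone. For a unit vector $h$ and a nonempty finite set $J\subseteq I$, put
\[
\beta_J(h):=\inf_{y\perp h,\ \|y\|=1}\ \max_{j\in J}\,(f_j^\infty)'(h,y).
\]
Taking the infimum over all such $h$ and $J$, define
\[
\mu(F):=\inf_{h,J}\ \max\Big\{f^\infty(h),\ \max_{j\in J}|f_j^\infty(h)|,\ |\beta_J(h)|\Big\}.
\]

\begin{theo}\label{th:primal}
Let $F$ satisfy {\rm(A)} and let $\bar x\in S_F$. Then $\mu(F)\le\kappa(F)\le\sqrt2\,\mu(F)$, and the following are equivalent:
\begin{itemize}
\item[(i)] $\beta(F,\bar x)\ne0$ and $\mu(F)>0$;
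\item[(ii)] for some $\varepsilon>0$, every $\varepsilon$-perturbation has a global error bound;
\item[(iii)] for some $\varepsilon>0$, every system \eqref{test} has a global error bound.
\end{itemize}
\end{theo}

\begin{proof}
Let $\varepsilon$ be critical, with data as in \eqref{crit}, and put $J':=\{j\in J:f_j^\infty(h)+\ip{v_j}h=0\}$. By Lemma~\ref{lem:sphere}(ii), the function
\[
y\mapsto\sigma_E'(h,y)=\max_{j\in J'}\big((f_j^\infty)'(h,y)+\ip{v_j}y\big)
\]
has minimum $0$ over the unit sphere of $h^\perp$. Hence $|\beta_{J'}(h)|\le\varepsilon$, and $\mu(F)\le\varepsilon$.

Conversely, let $h$ and $J$ give a value less than $\varepsilon$ in the definition of $\mu(F)$, and let $y$ attain $\beta_J(h)$. Put $v_j:=-f_j^\infty(h)h-\beta_J(h)y$ for $j\in J$. Then $\|v_j\|\le\sqrt2\,\varepsilon$, and both parts of Lemma~\ref{lem:sphere} show that \eqref{crit} holds. Thus $\sqrt2\,\varepsilon$ is critical. The equivalences now follow from Theorem~\ref{th:semi}.
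\end{proof}

\begin{rema}
(a) The condition $\mu(F)>0$ is a counterpart of \eqref{bd} on the sphere at infinity. It must hold for every almost active finite subsystem, because independent perturbations can make the other constraints inactive there.

(b) The numbers $r(F)$ and $\kappa(F)$ do not depend on $\bar x$. Suppose that, as in \cite{WTY}, the perturbed system may agree with $F$ at any boundary point of $S_F$. Then Theorems~\ref{th:finite}, \ref{th:single} and~\ref{th:semi} give the corresponding radii, with $|\beta(F,\bar x)|$ replaced by its infimum over $\bdry S_F$, provided this boundary is nonempty.
\end{rema}

\subsection{Linear Systems}

We apply these results to $f_i(x)=\ip{a_i}x-b_i$, where $a_i$ and $b_i$ depend continuously on $i\in I$. We say that \emph{$k$ normals are positively dependent} if the origin is a convex combination of at most $k$ of the vectors $a_i$. Part (i) below restates the stability criterion of Theorem~\ref{th:ubp} for comparison.

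\begin{theo}\label{th:linear}
Let $F$ be such a linear system and let $\bar x\in S_F$. If $\beta(F,\bar x)=0$, the global error bound is not persistent. If $\beta(F,\bar x)\ne0$, in particular if $F$ has a Slater point, then
\begin{itemize}
\item[(i)] it is stable if and only if $S_F$ is bounded or no $m$ normals are positively dependent;
\item[(ii)] it is persistent if and only if $S_F$ is bounded or no $m-1$ normals are positively dependent.
\end{itemize}
\end{theo}

\begin{proof}
The first assertion is Lemma~\ref{lem:local}(ii). Let $\beta\ne0$. If $S_F$ is bounded, then $\beta_\infty(F)>0$ and Theorem~\ref{th:ubp} applies. Assume that $S_F$ has a unit recession direction $h$, so that $\ip{a_i}h\le0$ for all $i$.

(i) Here $\beta_\infty(F)\le0$, with equality exactly when $0\in\co\{a_i:i\in I\}$. Every normal with a positive weight in such a combination lies in $h^\perp$. By Carath\'eodory's theorem, $m$ normals suffice. Now apply Theorem~\ref{th:ubp}.

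(ii) Assumption (A) holds with $D_i=\{a_i\}$. If $0\in E:=\co\{a_j:j\in J\}$ with $|J|\le m-1$, then $\dim E\le m-2$ and $0\in\skel E$. Thus \eqref{crit} holds with $v_j=0$, and $\kappa(F)=0$.

Conversely, if $\varepsilon$ is critical, the origin lies in a face of dimension at most $m-2$ of the polytope $E$ in \eqref{crit}. It is then a convex combination of at most $m-1$ of the points $a_j+v_j$. So some convex combination of at most $m-1$ normals has norm at most $\varepsilon$. These combinations form a compact set, which therefore contains the origin if $\kappa(F)=0$. Theorem~\ref{th:semi} completes the proof.
\end{proof}

\begin{rema}
Theorem~\ref{th:linear} proves the assertions about the prisms \eqref{prisms}: only the square one has two positively dependent normals. Now regard the square prism as the single inequality $\max\{|y|,|z|\}-1\le0$. By Theorem~\ref{th:single}, its radius at the origin is $1/\sqrt2$. Hence small perturbations common to all four constraints, linear or not, never destroy its error bound, while independent ones do. The reduction to a common perturbation, which holds for stability \cite{WTY}, fails for persistence.
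\end{rema}

The change from $m$ to $m-1$ has a computational consequence. The reduction below is in the spirit of the NP-completeness of degeneracy testing in linear programming \cite{CKM}.

\begin{theo}\label{th:conp}
Given a finite linear system with rational data and a rational solution $\bar x$, it is coNP-complete to decide whether its global error bound is persistent. This remains true when $\bar x=0$ is a Slater point. Stability can be decided in polynomial time.
\end{theo}

\begin{proof}
For a finite family of vectors $a_j$, the number $\min_{\|h\|=1}\max_j\ip{a_j}h$ is nonzero exactly when the inequalities $\ip{a_j}h\le0$ have a strict solution or only the zero solution. Linear programming decides this. Applied to the active normals and to all normals, it decides statement (i) of Theorem~\ref{th:ubp}, and hence stability. It also decides whether $S_F$ is bounded and whether a given set of normals is positively dependent. By Theorem~\ref{th:linear}, failure of persistence is therefore in NP.

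For hardness we use the NP-complete subset sum problem \cite{GJ}: given positive integers $w_1,\dots,w_n,T$, is there $\xi\in\{0,1\}^n$ with $\sum_jw_j\xi_j=T$? In the $m=n+2$ variables $(x_1,\dots,x_n,y,t)$, consider
\[
x_j+w_jy\le1,\quad x_j\le1\quad(j=1,\dots,n),\qquad-\sum_{j=1}^nx_j-Ty\le1,\qquad t\le1 .
\]
The origin is a Slater point, and the solution set is unbounded. In a vanishing nonnegative combination of the normals, the last one has coefficient zero. Denote the other coefficients, in order, by $\xi_j$, $\xi_j'$ and $\lambda$. The conditions on them are
\[
\xi_j+\xi_j'=\lambda\quad(j=1,\dots,n),\qquad\sum_jw_j\xi_j=T\lambda .
\]
A nontrivial combination has $\lambda>0$, and we may take $\lambda=1$. It then involves exactly $n+1+|\{j:0<\xi_j<1\}|$ normals. Hence $m-1=n+1$ normals are positively dependent if and only if the subset sum instance has a solution. By Theorem~\ref{th:linear}(ii), this happens exactly when persistence fails.
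\end{proof}

\section{Conclusions}

We have studied when all small perturbations of a real-valued convex inequality system keep a global error bound. This forces a uniform constant unless the recession cone of the solution set is a ray or a line (Theorem~\ref{th:ubp}). The exact radius is given for all finite systems under convex perturbations (Theorem~\ref{th:finite}). Under all perturbations of Definition~\ref{def:rad}, it is given for single inequalities with $\dom f^*$ closed (Theorem~\ref{th:single}) and for semi-infinite systems satisfying (A) (Theorem~\ref{th:semi}). For linear systems the criterion is combinatorial, and for finite rational ones it is coNP-complete to check (Theorems~\ref{th:linear} and~\ref{th:conp}).

Outside these classes we do not have the exact radius, nor a criterion for persistence when the recession cone is one-dimensional. Example~\ref{ex:sharp} shows that such a criterion cannot depend on the recession functions alone, and that it must distinguish the two classes of perturbations.

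\end{document}
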